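# Structural Causal Bandits under Markov Equivalence: Enumeration, Hardness and Definite Minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that knows only a partial ancestral graph can confine exploration to the sets that are possibly-optimal minimal intervention sets in at least one represented maximal ancestral graph. Park and Lee (2026) give a sound and complete search for this union, but their enumeration can take exponential time even when the union has one member. We strengthen their result in three ways. First, we list the union in time polynomial in the size of the graph and the number of sets returned. Second, we prove that membership in the union is NP-complete, and decide it in polynomial time for sets of any fixed size. Third, we give a direct graphical criterion and a polynomial-time test for definitely minimal intervention sets, which they left open. The enumeration result holds because an expensive membership test forces the union to be large.

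## 1 Introduction

A structural causal bandit uses causal knowledge to discard interventions before learning begins. For a known causal diagram, the sets worth exploring are the possibly-optimal minimal intervention sets (POMISs) of Lee and Bareinboim (2018). Observational data usually identify only a partial ancestral graph (PAG) $\mathcal P$, which represents a class $[\mathcal P]$ of maximal ancestral graphs (MAGs). Park and Lee (2026) show that an optimal action for the reward $Y$ is always retained by the **POMIS union**
$$\widehat{\mathbb P}=\{X: X\text{ is a POMIS for some }\mathcal M\in[\mathcal P]\}.$$

Their main theorem for PAGs decides whether $X\in\widehat{\mathbb P}$ by exploring up to $2^{(|X|+1)p}$ local orientations, where $p$ bounds the number of circle marks at a processed vertex. They list the union by testing every minimal intervention set (MIS). This can cost far more than the output warrants. The PAG with edges $u_i\circ\!\!\to z_i\leftarrow\!\!\circ\, u_i'$ and $z_i\to Y$, for $i=1,\dots,r$, has $5^r$ MISs, while its union is $\{\{z_1,\dots,z_r\}\}$.

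**Contributions.** Let $\mathcal P$ have $n$ vertices and $m$ edges, and let $\kappa=|\widehat{\mathbb P}|$.

- **Enumeration.** For every PAG, the union can be listed in time $\kappa^{13}n^{O(1)}$ (Theorem 4).
- **Membership.** Deciding $X\in\widehat{\mathbb P}$ takes time $\min\{n^{|X|},2^{|X|p},2^n\}\,n^{O(1)}$ (Theorem 2). The problem is NP-complete, even when every circle component has at most three vertices (Theorem 3).
- **Definite minimality.** Definitely minimal intervention sets (DMISs) satisfy a necessary and sufficient pairwise criterion, testable in time $O((|X|+1)(n+m))$ (Theorem 1).

**Relation to earlier publications.** Park et al. (2025) introduced this setting and proposed a DMIS criterion. Park and Lee (2026) disproved its sufficiency and asked for a correct criterion with a polynomial-time algorithm. We start from their characterizations for a single MAG. We also reuse their idea of orienting a circle component from the vertex at which it is first reached.

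Critical sets are adapted from Fang and He (2020), and leaf elimination under disjunctive edge constraints from Fang et al. (2022). Both works assume no latent variables. Our decomposition of orientations is related to those of Hauser and Bühlmann (2012) and Wienöbst et al. (2021), and the term *tube* follows Carr and Devadoss (2006). The hardness proof encodes paths avoiding forbidden pairs (Gabow et al., 1976; see also Darmann et al., 2011). Wang and Zhou (2026) prove hardness of orienting a PAG under prescribed arrowheads, using choices of bidirected edges. Our instances are already hard through choices among equivalent DAGs.

**Organization.** Section 2 gives the preliminaries. Sections 3, 4 and 5 treat DMISs, membership and enumeration, and Section 6 concludes. The appendix contains background results and omitted proofs.

## 2 Causal and Graphical Preliminaries

### 2.1 Basic Notation

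We assume no selection bias. Vertices other than $Y$ are written in lowercase, and $X$ is a vertex set not containing $Y$. Every vertex is its own ancestor. A path from $x\in X$ is *proper* if it contains no other vertex of $X$.

An edge $u\to v$ of a MAG is *visible* if and only if it has a *witness* (Zhang, 2008a). This is a path
$$z\;*\!\!\to c_1\leftrightarrow\cdots\leftrightarrow c_k=u,\qquad k\ge1,$$
in which every $c_i$ is a parent of $v$ and $z$ is not adjacent to $v$.

### 2.2 Intervention Sets and Territories

There is a *step* from $u$ to $v$ in a MAG $\mathcal M$ if $u\to v$, if $u\leftrightarrow v$, or if $v\to u$ is invisible. A *territory* is a set $T\ni Y$ in which every vertex has a directed path to $Y$ and is reachable from $Y$ by steps, both inside $T$. Write $T_{\mathcal M}(X)$ for the ancestors of $Y$ in $\mathcal M\setminus X$. We use MISs, DMISs and POMISs only through the following characterization.

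**Proposition 1** (Park and Lee, 2026, Sections 4.1, 4.2.1 and A.2.4).

1. $X$ is an MIS for $\mathcal M$ if and only if every $x\in X$ has a proper directed path to $Y$.
2. $X$ is a DMIS for $\mathcal P$ if and only if it is an MIS for some $\mathcal M\in[\mathcal P]$.
3. $X$ is a POMIS for $\mathcal M$ if and only if it is an MIS for $\mathcal M$ and $T_{\mathcal M}(X)$ is a territory.

Thus the *border* map $T\mapsto \mathrm{Pa}(T)\setminus T$ is a bijection from the territories of $\mathcal M$ to its POMISs, with inverse $T_{\mathcal M}$. A union of territories is a territory.

### 2.3 Circle Components

We call a circle component a *bucket*, and write $K_Y$ for the bucket of $Y$. The open and closed neighborhoods $N(\cdot)$ and $N[\cdot]$ are taken in the graph of circle edges, or in its induced subgraph under discussion. An *orientation* of a chordal graph always means an acyclic orientation without unshielded colliders.

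We use two standard facts (Zhang, 2006, Lemma 3.3.2; Zhang, 2008b, Theorem 2 and its supporting lemmas).

- **(P1)** Every bucket $K$ is chordal and contains only circle edges. A vertex with an edge $\to$ or $\circ\!\!\to$ into one vertex of $K$ has such an edge into all of them. The same holds for $\leftrightarrow$. We denote these two sets of outside vertices by $\mathrm{Pa}(K)$ and $\mathrm{Sp}(K)$.
- **(P2)** Replacing every $\circ\!\!\to$ by $\to$ and choosing any orientation of each bucket gives a member of $[\mathcal P]$.

The MAGs in (P2) are *canonical*. In such a MAG, $\mathrm{pa}(v)$ denotes the parents of $v$ inside its bucket, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The unique source of a bucket is its *root*. Appendix A.1 lists the facts (C1)–(C4) about orientations that we use.

Draw an *arrow* $K\to L$ between buckets if $K\cap\mathrm{Pa}(L)\ne\emptyset$. It is *open* unless $\mathcal P$ has a path $z\;*\!\!\to c_1\leftrightarrow\cdots\leftrightarrow c_k$ with $c_k\in K$, every $c_i\in\mathrm{Pa}(L)$, and $z$ neither in $L$ nor adjacent to $L$. A graph search decides openness.

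**Lemma 1.** If $X$ is an MIS for some member of $[\mathcal P]$, it is an MIS for a canonical MAG. The same holds for POMISs.

**Lemma 2.** Let $u\to v$ be an edge of a canonical MAG, with $u$ in bucket $K$ and $v$ in bucket $L$.

1. If $K=L$, the edge is invisible if and only if $\mathrm{fa}(u)\subseteq N[v]$.
2. If $K\ne L$, it is invisible if and only if $K\to L$ is open and $\mathrm{fa}(u)\subseteq\mathrm{Pa}(L)$.

Both lemmas are proved in Appendix A.2.

## 3 Definitely Minimal Intervention Sets

**Exits and cells.** Fix $X$. Let $A=A(X)$ be the set of possible ancestors of $Y$ in $\mathcal P\setminus X$. Let $\mathcal B=\mathcal B(X)$ be the family of buckets meeting $A$, and let $D=D(X)=N(A)$.

An *exit* is $Y$ or a member of $\mathrm{Pa}(L)$ for some $L\in\mathcal B$. A *cell* is a component of $K-X$, for some bucket $K$, that contains an exit. By (P1), $A$ is the union of the cells. Hence $D\subseteq X$, and every bucket in $\mathcal B$ has an exit outside $X$.

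In a canonical MAG, every exit other than $Y$ is therefore a parent of an exit outside $X$. Following such edges must end at $Y$. So $T_{\mathcal M}(X)$ consists of the vertices that have a directed path to an exit within a cell.

**Critical sets.** Call $x\in X$ *bound* if it is not an exit. Its *critical set* $S_x\subseteq A$ consists of the second vertices of the proper chordless circle paths from $x$ to exits. A shortest proper directed path in a bucket is chordless, and a chordless path is directed once its first edge points forward. Hence, for canonical $\mathcal M$,
$$X\text{ is an MIS for }\mathcal M\iff\text{every bound }x\text{ has a child in }S_x.\tag{1}$$

For bound vertices $x,z$ in a bucket $K$, write $x\prec z$ if $z$ lies in a component $J$ of $K-N[x]$ with $S_x\subseteq N(J)$.

**Lemma 3.** In an oriented chordal graph $G$, let $J$ be a component of $G-N[x]$. If $x$ has a child in $N(J)$, then every vertex of $J$ is a descendant of $x$, and no edge is directed out of $J$.

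*Proof.* Let $y$ be that child. Every $j\in J$ ends a chordless path starting with $x\to y$, so $j$ is a descendant of $x$. An edge $j\to s$ with $s\in N(J)$ would force $s\to x$, since $j$ and $x$ are nonadjacent. This would close a directed cycle. ∎

**Theorem 1** (Graphical characterization of DMISs). $X$ is a DMIS for $\mathcal P$ if and only if every bound vertex has a nonempty critical set and no two bound vertices satisfy $x\prec z\prec x$.

*Proof.* **(Only if)** By Lemma 1 and (1), some canonical MAG gives every bound $x$ a child in $S_x$. By Lemma 3, $x\prec z\prec x$ would produce a directed cycle.

**(If)** Fix a bucket. We delete its vertices one at a time and direct each edge toward the endpoint deleted first. A vertex $u$ of the remaining connected graph $W$ may be deleted if it is simplicial and either is not bound or has $S_u\not\subseteq W$. If every vertex gets deleted, the resulting orientation satisfies (1).

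Suppose the process stops at a nonempty $W$. Then every simplicial vertex $x$ of $W$ is bound and has $S_x\subseteq W$. Since $S_x$ is nonempty and disjoint from $X$, the graph $W$ is not complete. By (C4), it has an end pair $(Z,J)$. Choose one with $|J|$ minimum.

Apply (C4) to $W'=W[J\cup N[Z]]$ and the clique $N[Z]$. This gives an end pair $(Z',J')$ of $W'$ with $Z'\subseteq J$. The set $Z$ is disjoint from $N[Z']$, and each of its vertices is adjacent to all of $N(Z)$. So if $J'$ missed $Z$, it would also miss $N(Z)$, giving $J'\subsetneq J$. Vertices of $J$ have the same neighbors in $W'$ and $W$, so $(Z',J')$ would be a smaller end pair of $W$.

Hence there is $x\in Z\cap J'$. Take $z\in Z'$. The vertices of $Z\cup Z'$ are simplicial in $W$, so they lie in $X$. Therefore $S_x\subseteq N(Z)=N(J)$ and $S_z\subseteq N(Z')=N(J')$, with neighborhoods taken in $W'$. This gives $x\prec z\prec x$, a contradiction. ∎

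**Example.** The counterexample of Park and Lee has one bucket, in which $x$, $z$ and $Y$ are each adjacent to both ends of an edge $ab$. For $X=\{x,z\}$ we have $S_x=S_z=\{a,b\}$ and $x\prec z\prec x$. The criterion correctly rejects $X$.

**Computational cost.** A vertex $y\in N(x)\setminus X$ lies in $S_x$ exactly when it is an exit or has a neighbor in a component of $K-X-N[x]$ containing an exit. Thus $S_x$ and all relations $x\prec z$ are found in $O(n+m)$ time for each $x$. The whole test takes $O((|X|+1)(n+m))$ time.

## 4 Possibly-Optimal Minimal Intervention Sets

### 4.1 Characterization for Canonical MAGs

A *key* is a pair $(e,E)$, where $e$ is an exit in $A$, of one of three types:

- **(K1)** $(Y,N[Y])$;
- **(K2)** $(e,K)$, where $K\in\mathcal B$ and $e\in\mathrm{Pa}(K)\cup\mathrm{Sp}(K)$;
- **(K3)** $(e,K\cap\mathrm{Pa}(L))$, where $K\to L$ is open and $e\in L$.

Keys do not depend on the orientation. Given an orientation of the buckets in $\mathcal B$, its *closure* $R$ starts as $\{Y\}$. A vertex $v\in A$ is added whenever $\mathrm{pa}(v)$ meets $R$, or $\mathrm{fa}(v)\subseteq E$ for a key $(e,E)$ with $e\in R$. The orientation is a *solution* if $R=A$ and every bound $x$ has a child in $S_x$.

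**Proposition 2.** $X$ is a POMIS for a canonical MAG if and only if its orientation is a solution.

The proof is given in Appendix A.2.

### 4.2 Searching over Separators

**Trimming.** Start with the circle graph on the buckets of $\mathcal B$. Repeatedly delete a simplicial vertex that is neither an exit nor in $D$, and call the final graph $H$. Solutions on $H$ are defined as above, with $A\cap H$ in place of $A$. An exit is *extreme* if it is not an inner vertex of a chordless circle path between two exits.

**Lemma 4.** All critical sets lie in $H$, and $X\in\widehat{\mathbb P}$ if and only if $H$ has a solution. Moreover, every nonempty subset of $H$ whose neighborhood in $H$ is a clique contains a vertex of $D$ or an extreme exit.

**Tubes and blocks.** A *tube* is a nonempty connected subset of $H$ whose neighborhood is a clique, possibly empty. Two tubes are *apart* if they are disjoint and no edge joins them. A family $\mathcal J$ of tubes is *compatible* if any two members are nested or apart. The *block* $G_J$ of $J\in\mathcal J$ is $J$ minus all members properly contained in it.

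Algorithm 1 records in $\mathcal J$ the tubes that no edge may leave. It branches only while $D$ disconnects a block, after which a greedy test suffices.

> **Algorithm 1.** Membership in the POMIS union.
>
> A branch is rejected as soon as $\mathcal J$ is incompatible. The algorithm accepts if some branch accepts.
>
> 1. Reject if a bound vertex has an empty critical set. Compute $H$. Let $\mathcal J$ contain the components of $H$ and, for each bound $x$, every component $J$ of $H-N[x]$ with $S_x\subseteq N(J)$.
> 2. Process each $J\in\mathcal J$ once, including members added later.
>    - **(a)** Let $J^-$ be the vertices of $J$ that are not adjacent to all of $N(J)$. Add each component of $J^-$ that meets $G_J$.
>    - **(b)** While $G_J-D$ has at least two components, choose an inclusion-minimal $S\subseteq G_J\cap D$ that disconnects $G_J$. Let $G_1,\dots,G_t$ be the components of $G_J-S$, and let $J_i$ be the component of $J-S$ containing $G_i$. Create $t$ branches. In branch $i$, add every $J_j$ with $j\ne i$.
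> 3. Call a bound $x\in G_J$ *pending* if $S_x$ misses $J\setminus G_J$, and put $S'_x=S_x\cap G_J$. Reject if some pending $x$ has $S'_x=\emptyset$. For $v\in A\cap G_J$, put
> $$F_v=\{x\in G_J\text{ pending}:S'_x=\{v\}\},\qquad \varphi(v)=N(J)\cup F_v\cup\{v\}.$$
> 4. To *select* $v$ is to add all vertices of $A$ in its block to $R$. Start with $R=\emptyset$ and select $Y$. While possible, select some $v\in(A\cap H)\setminus R$ such that $\varphi(v)$ meets $R$, or $\varphi(v)\subseteq E$ for a key $(e,E)$ with $e\in R$. Accept if $R=A\cap H$.

**Theorem 2.** Algorithm 1 accepts if and only if $X\in\widehat{\mathbb P}$. Let $p$ bound the number of circle edges at a vertex of $X$, and let $\ell$ count the extreme exits in buckets that meet $D$. The running time is
$$\min\{n^{|D|},\;2^{|D|p},\;2^n,\;2^{|D|+\ell}\}\cdot n^{O(1)}.$$

Lemma 4 and Theorem 2 are proved in Appendix A.2.

### 4.3 Hardness of Membership

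**Theorem 3.** Deciding $X\in\widehat{\mathbb P}$ is NP-complete, even for PAGs of DAGs whose buckets have at most three vertices.

*Proof.* A canonical MAG is a certificate by Lemma 1. For hardness, take a CNF formula. After appending a fresh variable and tautological clauses, we may assume that every variable occurs with both signs and that the last variable is absent from the first clause.

**Step 1: A path problem.** Build a multigraph $\Gamma$ from $s$ to $t$ by placing the variable gadgets, and then the clause gadgets, in series.

- A variable gadget consists of two parallel paths. One has an edge $a_o$ for each positive occurrence $o$ of the variable, and the other has an edge $a_o$ for each negative occurrence.
- A clause gadget has one parallel edge $b_o$ for each occurrence $o$ in the clause.

The edges $a_o$ and $b_o$ never share an endpoint. Read the path chosen in a variable gadget as declaring its literals false. The formula is then satisfiable exactly when some $s$–$t$ path uses at most one of $a_o,b_o$ for each $o$.

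**Step 2: The PAG.** Take a vertex for every node $v$ of $\Gamma$, two vertices $\varepsilon,w_\varepsilon$ for every edge $\varepsilon$, a vertex $x_o$ for every occurrence, and vertices $g,h,q,q',Y$. Join each triple $a_o,x_o,b_o$ into a path in this order. Add two groups of edges:

- (i) $\varepsilon\to v$ for both endpoints $v$ of $\varepsilon$; $\varepsilon\to w_\varepsilon$ and $x_o\to w_\varepsilon$ for $\varepsilon\in\{a_o,b_o\}$; $g\to v$ for all nodes $v$; and $g\to h$, $q\to s$, $q'\to t$, $q'\to h$.
- (ii) $v\to Y$ for all nodes $v$; $h\to w_\varepsilon\to Y$ for all $\varepsilon$; and $q\to Y$.

Root each triple at any of its vertices. The resulting DAGs share their skeleton and unshielded colliders, so they have a common PAG $\mathcal P$, in which the triples carry circle edges.

Every edge in (i) and (ii) belongs to an unshielded collider, so its arrowhead is invariant. In (ii), the FCI rule $\mathcal R_1$ (Zhang, 2008b) fixes every tail except that of $q\to Y$. That tail is fixed by the discriminating path $\langle g,s,q,Y\rangle$.

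For each edge $a\to b$ in (i), some rooting has $\mathrm{Pa}(a)\subseteq\mathrm{Pa}(b)$ and no other directed path from $a$ to $b$. Use the root $x_o$ for $\varepsilon\to w_\varepsilon$, and the root $\varepsilon$ for $\varepsilon\to v$ and $x_o\to w_\varepsilon$. Any rooting works for the other edges. By Lemma 8(1), the edges in (i) are $\circ\!\!\to$ in $\mathcal P$. This determines $\mathcal P$, and its canonical MAGs are exactly the DAGs above.

**Step 3: The candidate.** Let $X$ consist of $g$ and all $x_o$. In every canonical MAG, $X$ is an MIS and $T_{\mathcal M}(X)$ is the complement of $X$.

The edges $v\to Y$ and $h\to w_\varepsilon$ have the witness $g$, and $w_\varepsilon\to Y$ has the witness $h$. The edges $\varepsilon\to w_\varepsilon$ and those out of $q,q'$ are invisible. An edge $\varepsilon\to v$ is invisible exactly when $\varepsilon$ is the root of its triple.

A shortest sequence of steps from $Y$ to $h$ avoiding $X$ must therefore start with $Y,q,s$, follow a path of $\Gamma$ whose edges are roots, and end with $t,q',h$. Once $h$ is reached, so are all $w_\varepsilon$, all $\varepsilon$ and all nodes. Each triple has one freely chosen root. By Step 1, $X\in\widehat{\mathbb P}$ if and only if the formula is satisfiable. ∎

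The reduction has linear size. Under the Exponential Time Hypothesis (Impagliazzo et al., 2001), the bound $2^n$ in Theorem 2 therefore cannot be replaced by $2^{o(n)}$.

## 5 Enumerating the POMIS Action Space

We first find the members of the union that cut no bucket, and then extend them one vertex at a time. The three lemmas below are proved in Appendix A.2.

**Sets that cut no bucket.** There is a *move* from a bucket $K$ to a bucket $L$ in three cases: $K\to L$; $K\subseteq\mathrm{Sp}(L)$; or $L\to K$ is open. A family $\mathcal B\ni K_Y$ is *feasible* if every member has a chain of arrows to $K_Y$ and is reachable from $K_Y$ by moves, both inside $\mathcal B$. Put
$$X_{\mathcal B}=\Big(\bigcup_{L\in\mathcal B}\mathrm{Pa}(L)\Big)\setminus\bigcup\mathcal B.$$
Every family containing $K_Y$ has a largest feasible subfamily, found by repeatedly deleting the members that violate either condition.

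**Lemma 5.** If $\mathcal B$ is feasible, then $X_{\mathcal B}\in\widehat{\mathbb P}$ and $\mathcal B(X_{\mathcal B})=\mathcal B$. Conversely, if $X\in\widehat{\mathbb P}$, then $\mathcal B(X)$ is feasible, and $D(X)=\emptyset$ implies $X=X_{\mathcal B(X)}$.

**Removing one vertex.** In a canonical MAG, call $x\in D$ *absorbable* if it is the root of its bucket or $\mathrm{pa}(x)$ meets $A$.

**Lemma 6.** Every $X\in\widehat{\mathbb P}$ is a POMIS for a canonical MAG $\mathcal M$ with the following properties.

1. The root of each bucket in $\mathcal B$ lies in $A\cup D$.
2. Each bucket meeting $D$ contains an absorbable vertex.
3. If $x$ is absorbable, then $X\setminus\{x\}$ is a POMIS for $\mathcal M$, and $\mathcal B(X\setminus\{x\})=\mathcal B(X)$.

**Bounding the search by the output.** The parameters in the exponent $|D|+\ell$ of Theorem 2 are logarithmic in the size of the union. Let $\lambda=\log_2\kappa$, and note that exits depend on $X$ only through $\mathcal B$.

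**Lemma 7.**

1. If $\mathcal B$ is feasible and $\mathcal K\subseteq\mathcal B$, the buckets of $\mathcal K$ contain at most $\lambda+2|\mathcal K|$ extreme exits in total.
2. If $X\in\widehat{\mathbb P}$, then $D$ meets at most $\lambda$ buckets and $|D|\le9\lambda$.

> **Algorithm 2.** Enumerating the POMIS union.
>
> Keep a list without repetitions. It initially contains $X_{\mathcal B}$ for the largest feasible family $\mathcal B$. Process each listed set $X$ once, and then return the list.
>
> 1. For each $K\in\mathcal B(X)\setminus\{K_Y\}$, insert $X_{\mathcal B'}$, where $\mathcal B'$ is the largest feasible subfamily of $\mathcal B(X)\setminus\{K\}$.
> 2. For each $v\in A(X)\setminus\{Y\}$ with $\mathcal B(X\cup\{v\})=\mathcal B(X)$, insert $X\cup\{v\}$ if Algorithm 1 accepts it.

**Theorem 4** (Output-polynomial enumeration). Algorithm 2 returns exactly $\widehat{\mathbb P}$, in time $\kappa^{13}n^{O(1)}$.

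*Proof.* **Soundness.** Every inserted set lies in $\widehat{\mathbb P}$ by Lemma 5 and Theorem 2.

**Completeness.** Let $\mathcal B$ be feasible. Suppose $X_{\mathcal B'}$ is listed for a feasible $\mathcal B'\supsetneq\mathcal B$. Removing a member of $\mathcal B'\setminus\mathcal B$ in step 1 gives a smaller feasible family that still contains $\mathcal B$. Hence $X_{\mathcal B}$ is eventually listed. By Lemma 5, this covers every $X\in\widehat{\mathbb P}$ with $D(X)=\emptyset$.

For the other members, use induction on $|X|$. Lemma 6 gives $x\in D(X)$ such that $X\setminus\{x\}$ lies in $\widehat{\mathbb P}$ and has the same family $\mathcal B$. Since $x\in A(X\setminus\{x\})$, step 2 inserts $X$.

**Running time.** There are at most $\kappa n$ calls to Algorithm 1. Each tests a set $X'=X\cup\{v\}$ with $X\in\widehat{\mathbb P}$ and $\mathcal B(X')=\mathcal B(X)$. Since $A(X')\subseteq A(X)$, we have $D(X')\subseteq D(X)\cup\{v\}$. By Lemma 7, whether or not $X'$ is accepted,
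$$|D(X')|\le9\lambda+1,\qquad \ell\le\lambda+2(\lambda+1).$$
By Theorem 2, the call takes time $2^{12\lambda+3}n^{O(1)}=\kappa^{12}n^{O(1)}$. ∎

## 6 Conclusion

The POMIS union of a PAG can be constructed in time polynomial in the input and output sizes, although testing a single candidate is NP-complete. Definite minimality is easier, because it reduces to excluding pairs of vertices that must precede each other.

The results concern the union over represented MAGs, which is the collection guaranteed to retain an optimal action. They do not characterize the smaller PAG-level POMIS collection also defined by Park and Lee. We have not optimized the exponent 13. It remains open whether the union can be listed with polynomial delay, and whether membership is fixed-parameter tractable in $|X|$.

## Appendix A. Supporting Results

### A.1 Background Results

We use the following facts about chordal graphs (Dirac, 1961; Tarjan and Yannakakis, 1984; Blair and Peyton, 1993).

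- **(C1)** In an orientation, the parents of a vertex form a clique, and a chordless path whose first edge points forward is directed. Hence each connected set has a unique source, which reaches the whole set by directed paths inside it.
- **(C2)** Every ordering of a clique begins a topological order of some orientation. Deleting simplicial vertices successively, and directing each edge toward the endpoint deleted first, also gives an orientation. Such deletions disconnect no induced subgraph.
- **(C3)** Minimal separators are cliques, and there are at most $n$ maximal cliques. A noncomplete chordal graph has two nonadjacent simplicial vertices. Hence every nonempty set whose neighborhood is a clique contains a simplicial vertex.
- **(C4)** An *end pair* $(Z,J)$ of $W$ consists of a nonempty set $Z$ of simplicial vertices with a common closed neighborhood, and a component $J$ of $W-N[Z]$ with $N(J)=N(Z)$. If $W$ is connected and noncomplete and $Q$ is a clique, some end pair has $Z\cap Q=\emptyset$.

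For (C4), root a clique tree at a maximal clique containing $Q$. Take a non-root leaf $Q_1$ with neighbor $Q_2$. Let $Z=Q_1\setminus Q_2$, and let $J$ be the component containing $Q_2\setminus Q_1$.

**Lemma 8** (Zhang and Spirtes, 2005, Lemma 1, Proposition 2, and Theorem 1 with its proof).

1. Replacing $a\to b$ by $a\leftrightarrow b$ in a MAG gives an equivalent MAG if and only if all of the following hold: there is no other directed path from $a$ to $b$; every parent of $a$ is a parent of $b$; every spouse of $a$ is a parent or spouse of $b$; and no discriminating path for $a$ ends with $a,b$.
2. Every MAG can be transformed into one whose bidirected edges are all invariant, by replacing one bidirected edge at a time with a directed edge while staying in its equivalence class.

In a DAG, the last condition in part 1 follows from the first.

### A.2 Omitted Proofs

#### Proof of Lemma 1

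The final MAG in Lemma 8(2) is canonical. It thus suffices to treat one replacement of $a\leftrightarrow b$ in $\mathcal M$ by $a\to b$ in $\mathcal M'$. Directed paths survive, which proves the claim for MISs.

By Lemma 8(1), $a\to b$ has no witness in $\mathcal M'$. Consider a witness in $\mathcal M'$ for another edge $u\to v$. It is also a witness in $\mathcal M$, unless $v=b$ and some $c_i$ equals $a$. In that case its initial segment would be a witness for $a\to b$. Hence every step of $\mathcal M$ is a step of $\mathcal M'$.

Let $T$ be a territory of $\mathcal M$ with border $X$. If $b\notin T$ or $a\in T\cup X$, then $T$ is a territory of $\mathcal M'$ with border $X$. Otherwise $T\cup\{a\}$ is one, because every parent of $a$ is a parent of $b$. ∎

#### Proof of Lemma 2

**Part 1.** A member of $\mathrm{pa}(u)$ not adjacent to $v$ gives a witness. Conversely, take a witness, and suppose the vertex before $u$ lies outside $K$. By (P1), it is adjacent to $v$ if $k=1$, and is a spouse of $v$ if $k>1$. Both are impossible. So $k=1$ and $z\in\mathrm{pa}(u)\setminus N[v]$.

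**Part 2.** A member of $\mathrm{pa}(u)\setminus\mathrm{Pa}(L)$ is an ancestor but not a parent of $v$. It is therefore nonadjacent to $v$ and gives a witness. If $K\to L$ is not open, take a path showing this. Truncate it at $u$ if it contains $u$, and otherwise replace $c_k$ by $u$ using (P1). The result is a witness.

Conversely, assume $\mathrm{fa}(u)\subseteq\mathrm{Pa}(L)$ and take a shortest witness. Its first edge is not a circle edge of $\mathcal P$. For $k=1$ that would put $z$ in $\mathrm{Pa}(L)$, and for $k>1$ it would give $z\leftrightarrow c_2$ by (P1).

No $c_i$ lies in $L$, since the vertex after the last such $c_i$ would be a spouse of $v$. So every $c_i$ lies in $\mathrm{Pa}(L)$, and the arrowhead at $c_1$ shows that $z\notin L$. If $z$ were adjacent to some $v'\in L$, then (P1) would force $v'\to z$. But $c_1\to v'\to z\;*\!\!\to c_1$ violates ancestrality. Thus $K\to L$ is not open. ∎

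#### Proof of Proposition 2

Let $T=T_{\mathcal M}(X)$, and let $U$ be the set reachable from $Y$ by steps inside $T$. We prove that $U=R\cap T$. This suffices, by (1) and Proposition 1. Indeed, $T$ contains the source of every cell, so $R\supseteq T$ is equivalent to $R=A$.

**$R\cap T\subseteq U$.** Use induction on the order of entry into $R$. If $v\in T$ enters through a parent, that parent lies in $T$, hence in $U$. If $v$ enters through a key $(e,E)$, then $e\in T$, hence $e\in U$. There is a step from $e$ to $v$, directly for (K2) and by Lemma 2 for (K1) and (K3).

**$U\subseteq R$.** First, if $R$ meets a bucket, it contains an exit of that bucket. This is clear for $K_Y$. In any other bucket, the first vertex enters by (K3), in which case it is an exit, or by (K2), which admits all of $A$ in that bucket.

Together with (P1) and Lemma 2, this shows that $R$ is closed under steps within $A$ between different buckets. It is also closed under forward edges within a cell.

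It remains to consider $w\in R$ and an invisible edge $v\to w$ within a cell. By Lemma 2, $\mathrm{fa}(v)\subseteq\mathrm{pa}(w)$. Use induction on the entry time of $w$. If $w=Y$, or $w$ entered through a key, then a key also admits $v$. Otherwise $w$ entered through a parent $u$. If $u=v$ or $u\to v$, then $v\in R$. If $v\to u$, this edge is invisible because $\mathrm{fa}(v)\subseteq\mathrm{pa}(w)\subseteq N[u]$, and the induction hypothesis applies. ∎

#### Proof of Lemma 4

An inner vertex of a chordless path is not simplicial. So a chordless circle path survives trimming whenever its ends do. In particular, the critical sets survive, and every exit that is simplicial in $H$ is extreme. The last assertion now follows from (C3).

Consider one deletion, of $u$ from $H'$. A solution on $H'-u$ extends to $H'$ by making $u$ a sink. If $u\in A$, it then has a parent in $A$, because its cell is still connected and contains an exit.

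Conversely, restrict a solution on $H'$ to $H'-u$. The sets $\mathrm{fa}(v)$ only shrink, and $u$ is not the exit of any key. By induction on the order of entry, it suffices to treat a vertex $w$ that entered the closure as a child of $u$.

If $u$ entered through a parent $u'$, then $u'\to w$, since $u$ is simplicial. Otherwise $u$ entered through a key $(e,E)$. This key is not of type (K3), whose sets contain only exits. For both other types $N[u]\subseteq E$, where for (K1) we use that $u$ is simplicial and adjacent to $Y$. As $\mathrm{fa}(w)\subseteq N[u]$, the same key admits $w$. ∎

#### Proof of Theorem 2

Say that an orientation *respects* a set if no edge is directed out of it.

**Step 1: Three facts about tubes.**

- **(T1)** A respected connected set $J$ is a tube, and its source is adjacent to all of $N(J)$. Indeed, each $s\in N(J)$ is the source of $J\cup\{s\}$, so it is a parent of the source of $J$. Conversely, by (C2), every tube is respected by some orientation.
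- **(T2)** Two tubes respected by one orientation are nested or apart. If their union is connected, the tube containing its source contains the whole union.
- **(T3)** If two tubes $J_1,J_2$ are apart and have the same neighborhood, every orientation respects one of them. Otherwise take edges $u_i\to s_i$ leaving $J_i$. A chordless path $u_1,s_1,\dots,u_2$ through $J_2$ makes $u_1$ an ancestor of $u_2$. The symmetric argument closes a cycle.

**Step 2: Blocks.** Let $\mathcal J$ be compatible and $J\in\mathcal J$. The maximal members properly inside $J$ are pairwise apart, so they cannot cover $J$. Their neighborhoods are cliques, so any path in $J$ between vertices of $G_J$ can be shortened to avoid them. Thus the blocks are nonempty, connected and partition $H$. In particular, $|\mathcal J|\le n$.

Each set added while processing $J$ is a proper subset of $J$ that meets $G_J$; for step 2(a), properness follows from (T1). So the set is new and, if compatible, it changes no existing block except $G_J$. After step 2(a), every vertex of $G_J$ is adjacent to all of $N(J)$.

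In step 2(b), minimality makes $S$ the neighborhood of every $G_i$ within $G_J$. Hence $S$ is a nonempty clique. The path-shortening argument shows that the sets $J_i$ are distinct. They are pairwise apart tubes with the common neighborhood $S\cup N(J)$. In branch $i$, the block of $J$ becomes $S\cup G_i$.

**Step 3: No solution is lost.** The initial sets are tubes by (C3), and every solution respects them by Lemma 3.

Suppose an orientation respects $J$. An edge from $u\in J^-$ to $w\in J\setminus J^-$ would form an unshielded collider $u\to w\leftarrow s$ for some $s\in N(J)$. So the components of $J^-$ are respected, and they are tubes by (T1). In step 2(b), (T3) shows that at most one $J_i$ is not respected.

Every solution therefore respects all members of $\mathcal J$ along some branch. By (T2), that branch stays compatible.

**Step 4: Orienting one block.** When step 2 ends, an edge between different blocks joins nested tubes and must point into the smaller one. Each vertex of $G_J$ then has the clique $N(J)$ as its set of parents outside the block. Consequently, the orientations respecting $\mathcal J$ are exactly the independent choices of an orientation for each block.

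A bound vertex that is not pending always has a child in its critical set. A pending $x$ needs a child in $S'_x$. This justifies the rejection in step 3. It also shows that $\varphi(v)\subseteq\mathrm{fa}(v)$ in every solution respecting $\mathcal J$.

*Claim.* If step 3 does not reject and $v\in A\cap G_J$, then some orientation of $G_J$ gives each pending $x$ a child in $S'_x$, and gives $v$ exactly the parents $F_v$.

We first show:

$(*)$ For pending $x\in G_J$, no nonempty connected $J'\subseteq G_J-N[x]$ has $S'_x\subseteq N(J')$.

Otherwise $S_x\subseteq S'_x\cup N(J)\subseteq N(J')$. The component of $H-N[x]$ containing $J'$ would then belong to $\mathcal J$. It meets $G_J$, so it would contain $J$, and hence $x$, which is impossible.

Applying $(*)$ to singletons shows that $Q=F_v\cup\{v\}$ is a clique. Delete the vertices outside $Q$ one at a time. A simplicial vertex $x$ of the remaining graph $W\supsetneq Q$ may be deleted unless it is pending with $S'_x\subseteq W$. Some deletion is always available:

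- Suppose $W$ is complete and all vertices of $W\setminus Q$ are pending. Then $W\cap A=\{v\}$. Each $x\in W\setminus Q$ has $\emptyset\ne S'_x\ne\{v\}$, so $S'_x\not\subseteq W$.
- Suppose $W$ is not complete. Take an end pair $(Z,J')$ with $Z\cap Q=\emptyset$. If no vertex of $Z$ could be deleted, then $Z\subseteq X$, and each $x\in Z$ would have $S'_x\subseteq N(Z)=N(J')$ in $W$. This contradicts $(*)$.

Finally, order $Q$ with $v$ last. This proves the claim.

Since $G_J-D$ is connected and $N(A)=D$, we have $G_J-D=A\cap G_J$. In the orientation just built, $v$ is the source of this set and reaches all of it.

**Step 5: The greedy test is exact.** If step 4 of the algorithm accepts, apply the claim to the selected vertex of each block that meets $A$. The other blocks have no pending vertices and may be oriented arbitrarily. Each selected $v$ now has $\mathrm{fa}(v)=\varphi(v)$. Following the order of selection shows that the closure is $A\cap H$, so this is a solution.

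Conversely, let a solution respect $\mathcal J$. By induction on the order of entry, its closure lies in the final greedy set $R$. A vertex entering through a key satisfies $\varphi(v)\subseteq\mathrm{fa}(v)\subseteq E$. A vertex entering through a parent has that parent in its own block or in $\varphi(v)$. Hence the branch accepts. Correctness follows from Lemma 4.

**Step 6: Counting branches.** Each branch takes polynomial time. Call the sets added in step 2(b) *branch tubes*. A $t$-way split adds $t-1$ of them, and $t\le2^{t-1}$. So there are at most $2^b$ branches if each has at most $b$ branch tubes.

Clearly $b\le n$. Each branch tube $J_j$ also separates into different blocks, for the first time, the ends of an edge between $S\subseteq D$ and $G_j$. Hence $b\le|D|p$.

For $b\le|D|+\ell$, we find in each branch tube $J$ a vertex of $D$, or an extreme exit, that lies in no smaller branch tube. By compatibility, these vertices are distinct. If $J$ contains no smaller branch tube, use Lemma 4.

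Otherwise let $J'$ be a maximal branch tube properly inside $J$. It was created while processing some $J_0$, with a separator $S'\subseteq D\cap J_0$. Since $J$ is connected, it meets $N(J')=S'\cup N(J_0)$. If it meets $N(J_0)$, compatibility gives $J\supseteq J_0\supseteq S'$. In either case $J$ contains a vertex of $S'$. This vertex lies in $N(J')$, so it lies in no maximal branch tube properly inside $J$.

For the bound $n^{|D|}$, note that by (T1) each $G_i$ has a vertex adjacent to all of $S$. Every maximal clique of $S\cup G_i$ therefore meets $G_i$ and is maximal in $G_J$. Different branches thus inherit disjoint sets of maximal cliques, so the loop 2(b) for one tube has at most $n$ outcomes. If that loop runs at all, the final block of the tube contains a vertex of $D$. It therefore runs for at most $|D|$ tubes on any branch. ∎

#### Proof of Lemma 5

Let $\mathcal B$ be feasible. The chains of arrows and the definition of $X_{\mathcal B}$ give $A(X_{\mathcal B})=\bigcup\mathcal B$. All members of $X_{\mathcal B}$ are exits.

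Choose a spanning tree of moves on $\mathcal B$, directed away from $K_Y$, and fix one type of move for each arc. Choose an exit $\rho_L$ in each $L\in\mathcal B$, with $\rho_{K_Y}=Y$. If the tree enters $L$ from $K$ using an open arrow $L\to K$, take $\rho_L\in\mathrm{Pa}(K)$. Let $\mathcal M_{\mathcal B}$ be a canonical MAG with these roots. In tree order, each root is admitted by a key and then reaches its whole bucket. By Proposition 2, $X_{\mathcal B}\in\widehat{\mathbb P}$.

Conversely, let $X$ be a POMIS for a canonical MAG. Its territory meets exactly the buckets of $\mathcal B(X)$. Directed edges between buckets give arrows, and steps between buckets give moves by Lemma 2. So $\mathcal B(X)$ is feasible. If $D=\emptyset$, then $A=\bigcup\mathcal B(X)$, and (1) excludes bound vertices. Thus $X$ is the set of exits outside $A$, which is $X_{\mathcal B(X)}$. ∎

#### Proof of Lemma 6

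**Part 1.** Start with any solution. In a bucket $K\in\mathcal B$, let $r$ be the first vertex of $A$ in a topological order. By (C2), reorient the subgraph on the ancestors of $r$ in $K$ so that it starts with $\mathrm{pa}(r)$, followed by $r$. No edge enters this subgraph, so the result is again an orientation of $K$. No edge with an endpoint in $A$ changes, so it is still a solution.

The root $\rho_K$ now lies in $\mathrm{fa}(r)\subseteq A\cup D$. Since $\mathrm{pa}(r)$ misses $A$, some key $(e,E)$ has $\mathrm{fa}(r)\subseteq E$. In particular, $\mathrm{fa}(\rho_K)\subseteq E$. Let $\mathcal M$ be obtained by doing this in every bucket of $\mathcal B$.

**Part 2.** Let $K$ meet $D$. If $\rho_K\in D$, it is absorbable. Otherwise $\rho_K$ lies in a cell $C\ne K$. Any $x\in N(C)$ then has a parent in $C$, by (C1) applied to $C\cup\{x\}$.

**Part 3.** Let $x\in K$ be absorbable. Put $X'=X\setminus\{x\}$, and let $C'$ be the component of $K-X'$ containing $x$. Since $\mathrm{Pa}(K)\subseteq A\cup X$, we have $A(X')=A\cup C'$. So $\mathcal B$ is unchanged and every key remains a key. The closure for $X'$ thus contains $A$, and $X'$ is still an MIS for $\mathcal M$.

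It remains to show that the source of $C'$ is in this closure. If $x=\rho_K$, it is admitted by the key from Part 1. Otherwise $x$ has a parent in a cell $C$. Since $\mathrm{pa}(x)$ is a clique, $\mathrm{pa}(x)\setminus X\subseteq C$. The directed path in $C'$ from the source to $x$ therefore lies in $C$ until its last vertex. So the source lies in $A$. ∎

#### Proof of Lemma 7

We use the following counting principle. Suppose $Y\notin F$ and, in one MAG of $[\mathcal P]$, every $f\in F$ has a territory $T_f$ with $T_f\cap F=\{f\}$. Unions of these territories with $\{Y\}$ give $2^{|F|}$ distinct territories, and hence that many POMISs. Thus $|F|\le\lambda$.

**Part 1.** Use the tree and the MAG $\mathcal M_{\mathcal B}$ from the proof of Lemma 5. For each tree arc of the type $K\to L$, fix an exit $u_L\in K\cap\mathrm{Pa}(L)$.

Reserve the roots of the buckets in $\mathcal K$. Also reserve each $u_L$ for which $K\in\mathcal K$ and the subtree at $L$ meets $\mathcal K$. Such an arc is determined by any topmost member of $\mathcal K$ in that subtree. So at most $2|\mathcal K|$ vertices are reserved. Let $F$ be the set of unreserved extreme exits in the buckets of $\mathcal K$.

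For $f\in F$, follow the tree from $K_Y$ to the bucket of $f$, and collect:

- the root of every bucket visited;
- a chordless circle path from $\rho_K$ to $u_L$ for every traversed arc of the type $K\to L$;
- a chordless circle path from the last root to $f$.

These paths are directed. By Lemma 2, all collected vertices are reachable from $Y$ by steps within the collection. Each path ends at an exit. Every exit other than $Y$ is a parent of the root of a bucket in $\mathcal B$, and these roots are exits. Adding further roots along such edges therefore completes the collection to a territory $T_f$.

An extreme exit cannot be an inner vertex of the chosen paths. Hence $T_f\cap F=\{f\}$, and $|F|\le\lambda$.

**Part 2.** Take $\mathcal M$ from Lemma 6, and let $\mathcal K$ be the family of buckets meeting $D$.

*Absorbable vertices.* For absorbable $x$, the territory $T_{\mathcal M}(X\setminus\{x\})$ meets $X$ exactly in $x$. So there are at most $\lambda$ absorbable vertices, and $|\mathcal K|\le\lambda$ by Lemma 6(2). By Part 1, the buckets of $\mathcal K$ contain at most $3\lambda$ extreme exits.

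*Cells.* Let $c_K$ count the cells in $K\in\mathcal K$. If an edge of $K$ is directed out of a cell, its head is absorbable. That head has parents in only one cell of $K$, so there are at most $\lambda$ such cells in total. Every other cell has a clique neighborhood by (T1). Applying Lemma 4 to its intersection with $H$ shows that it contains an extreme exit. Hence $\sum_{K\in\mathcal K}c_K\le4\lambda$.

*Connecting the cells.* For $K\in\mathcal K$, put $A_K=(A\cap K)\cup\{\rho_K\}$. This set has at most $c_K$ components, because $\rho_K\in A\cup D$. Choose an inclusion-minimal $W_K\subseteq K\setminus A_K$ such that $A_K\cup W_K$ is connected.

Contract each component of $A_K$ to a terminal. Each vertex of $W_K\cap D$ has an edge to a terminal. Choose one such edge for each, and extend this forest to a spanning tree. By minimality, no vertex of $W_K$ is a leaf. The degrees of the terminals therefore sum to at most $2c_K-2$, which gives $|W_K\cap D|\le2c_K-2$.

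*The remaining vertices.* Let $F$ consist of the vertices of $D$ that are not roots and lie in no $W_K$. For $f\in F\cap K$, the connected set $A_K\cup W_K\cup\{f\}$ contains a directed path from $\rho_K$ to $f$.

By Lemma 6, $T_{\mathcal M}(X\setminus\{\rho_K\})$ is a territory. It contains $\rho_K$ and a child of $f$, and it misses $F$. Adding the path gives a territory that meets $F$ exactly in $f$. So $|F|\le\lambda$, and
$$|D|\le\lambda+\sum_{K\in\mathcal K}(2c_K-1)\le9\lambda.\qquad∎$$
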